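\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\hatS}{\hat S}
\newcommand{\al}[1]{\alpha^{(#1)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Analysis of Mini-Batch SDCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the duality gap guarantees of Tak\'a\v{c},
Richt\'arik and Srebro for mini-batch stochastic dual coordinate ascent,
for both smooth and Lipschitz losses and with the same constants. We
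compute the gain of the step that the method takes, so that no trial step
and no strong convexity of the conjugate losses is needed. All the
iteration bounds then follow from one integral.
\end{abstract}

\section{Introduction}

Stochastic dual coordinate ascent (SDCA) is a standard way to train linear
predictors with a regularized convex loss. Part of its appeal is that it
carries its own certificate of accuracy, the duality gap, for which
Shalev-Shwartz and Zhang \cite{SSZ} established convergence rates. To use
many processors, one updates a \emph{mini-batch} of dual variables at once.
This was analyzed for the hinge loss in \cite{TBRS}. Tak\'a\v{c},
Richt\'arik and Srebro \cite{TRS} then treated general smooth and Lipschitz
losses under any sampling with uniform marginals, which includes the
samplings that arise when the data is split between machines.

These analyses share one argument, which is also behind later treatments
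\cite{DFTJ,FL}. The step of the method is compared with a \emph{trial step},
which moves part of the way towards a negative subgradient of the loss. For
smooth losses, the trial step is evaluated by first converting smoothness
into strong convexity of the conjugate. For Lipschitz losses, its length is
tuned in three phases, and the rate in the middle phase is guessed and
verified by induction.

Is any of this needed? In this paper we show that it is not. The optimality
condition of a coordinate step gives its gain exactly, in terms of a
non-negative scalar function $g_i$ that differs from the loss by an affine
term. The duality gap is the average of the \emph{same} functions at nearby
points. Comparing gain with gap therefore means comparing two values of
$g_i$, and under either assumption on the loss this takes one line.

A second issue is how to turn progress per step into a number of iterations.
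In both cases we find that the expected gain is at least $\psi(\text{gap})$
for a convex increasing function $\psi$. The time needed is then at most
$\int dr/\psi(r)$, and evaluating this integral gives the thresholds of
\cite{TRS}.

Finally, we compare the argument with earlier ones in
Section~\ref{sec:comparison}. The rates are those of \cite{TRS}, and our
contribution is the proof. Its starting identity is a mini-batch form of a
known property of the dual proximal gradient method \cite{STP}, and the
integral is borrowed from drift analysis \cite{KUW,Johannsen,Lengler}.

\section{Setup and Preliminaries}

Let $X\in\R^{n\times d}$ have rows $x_1^T,\dots,x_n^T$, let $\lambda>0$, and
let $\phi_1,\dots,\phi_n:\R\to\R$ be convex, with conjugates
$\phi_i^*(u)=\sup_z(uz-\phi_i(z))$. Writing
$w_\alpha=\frac1{\lambda n}X^T\alpha$, the primal and dual problems are
\begin{align}
\min_{w\in\R^d}\ \bP(w)&:=\tfrac1n\textstyle\sum_{i=1}^n\phi_i(x_i^Tw)
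   +\tfrac\lambda2\|w\|^2, \tag{P}\\
\max_{\alpha\in\R^n}\ \bD(\alpha)&:=-\tfrac1n\textstyle\sum_{i=1}^n
   \phi_i^*(-\alpha_i)-\tfrac\lambda2\|w_\alpha\|^2. \tag{D}\label{eq:D}
\end{align}
We call $\alpha$ feasible if $\bD(\alpha)$ is finite, and we write $\bD^*$
for the optimal dual value. The duality gap is the convex function
\begin{equation}
\calG(\alpha):=\bP(w_\alpha)-\bD(\alpha). \tag{G}
\end{equation}

\paragraph{Assumptions on the Losses}
As in \cite{TRS}, we assume $\phi_i\ge0$ and $\phi_i(0)\le1$. In addition,
either all losses are \textbf{$L$-Lipschitz}, or all are
\textbf{$(1/\gamma)$-smooth}, meaning that $\phi_i'$ exists and is
$(1/\gamma)$-Lipschitz. Here $L,\gamma>0$. Integrating the derivative of a
$(1/\gamma)$-smooth function $g$ gives
\begin{equation}\label{eq:taylor}
g(y+u)\le g(y)+g'(y)u+\tfrac{u^2}{2\gamma}.
\end{equation}

\paragraph{Residuals}
We use the Fenchel--Young inequality with its equality case
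\cite[Theorem~23.5]{Rock}:
\begin{equation}\label{eq:FY}
\phi_i(z)+\phi_i^*(u)\ge uz,\quad\text{with equality}
\iff z\in\partial\phi_i^*(u)\iff u\in\partial\phi_i(z).
\end{equation}
For a fixed feasible $\alpha$, define the \emph{residual} of example $i$ as
the function
\[
g_i(z):=\phi_i(z)+\alpha_iz+\phi_i^*(-\alpha_i)\ \ge\ 0,\qquad z\in\R .
\]
Since $\frac1n\sum_i\alpha_ix_i^Tw=\lambda w_\alpha^Tw$, we have the familiar
decomposition (see e.g.\ \cite{QRZ})
\begin{equation}\label{eq:gap}
\bP(w)-\bD(\alpha)=\tfrac1n\textstyle\sum_{i=1}^n g_i(x_i^Tw)
  +\tfrac\lambda2\|w-w_\alpha\|^2\ \ge\ 0 .
\end{equation}
In particular $\bD^*-\bD(\alpha)\le\calG(\alpha)$. Also
$\bD(0)=\frac1n\sum_i\inf\phi_i\ge0$ and $\bD^*\le\bP(0)\le1$, so the initial
dual error $r_0:=\bD^*-\bD(0)$ is at most $1$.

\section{Mini-Batch SDCA}

The method is specified by positive weights $v_1,\dots,v_n$ and a random set
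$\hatS\subseteq\{1,\dots,n\}$ with uniform marginals. That is,
$\Prob(i\in\hatS)=b/n$ for all $i$, where $b=\E|\hatS|>0$. We put
$q_i:=v_i/(\lambda n)$, and we write $u_{[S]}$ for the vector $u$ with its
entries outside $S$ replaced by zero.

\begin{algorithm}[h]
\caption{Mini-batch SDCA \cite{TRS}}\label{alg}
\begin{algorithmic}[1]
\STATE $\al0=0$
\FOR{$t=0,1,2,\dots$}
\STATE let $\alpha=\al t$, and draw an independent copy $S_t$ of $\hatS$
\STATE for $i\in S_t$ in parallel, compute $a_i=x_i^Tw_\alpha$ and
  $\Delta_i=\arg\max_\delta\{-\phi_i^*(-\alpha_i-\delta)-a_i\delta
  -\frac{q_i}2\delta^2\}$
\STATE $\al{t+1}=\alpha+\Delta_{[S_t]}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The maximizer exists and is unique because $\phi_i^*$ is closed, proper and
convex and $q_i>0$. All iterates are feasible. In the analysis we define
$a_i$ and $\Delta_i$ by the same formulas for \emph{every} $i$; they do not
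depend on $S_t$. Each iterate takes finitely many values, so all expectations
below are finite sums.

\section{Expected Increase of the Dual}\label{sec:gain}

\subsection{Expected Separable Overapproximation}

The weights are tied to the sampling by the following condition, which
originates in \cite{RT}.

\begin{definition}[ESO]
The weights $v$ give an expected separable overapproximation for $\hatS$ if
\begin{equation}\label{eq:ESO}
\E\|X^Tu_{[\hatS]}\|^2\le\tfrac bn\textstyle\sum_{i=1}^n v_iu_i^2
\qquad\text{for all }u\in\R^n .
\end{equation}
\end{definition}

This is the hypothesis of \cite{TRS} on the function $\|w_\alpha\|^2$, as
written out in inequality (5) of that paper, once the constant and linear
terms are cancelled.\footnote{A literal reading of Definition~1 of \cite{TRS}
would rescale $v$ by $2/(\lambda n)^2$. The algorithm, proofs and examples
there use the normalization \eqref{eq:ESO}, in which serial SDCA has
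$v_i=\|x_i\|^2$.}

\subsection{The Gain of a Step}\label{sec:identity}

Fix $\alpha=\al t$ and let $y_i:=a_i+q_i\Delta_i$. The optimality condition
for $\Delta_i$ is $y_i\in\partial\phi_i^*(-\alpha_i-\Delta_i)$. By
\eqref{eq:FY}, this means
\begin{equation}\label{eq:opt}
-\phi_i^*(-\alpha_i-\Delta_i)=\phi_i(y_i)+(\alpha_i+\Delta_i)y_i
\qquad\text{and}\qquad
-(\alpha_i+\Delta_i)\in\partial\phi_i(y_i).
\end{equation}
Expanding the square in \eqref{eq:D} and substituting \eqref{eq:opt}, we get
for every set $S$
\begin{align*}
n\big(\bD(\alpha+\Delta_{[S]})-\bD(\alpha)\big)
&=\sum_{i\in S}\big(\phi_i^*(-\alpha_i)-\phi_i^*(-\alpha_i-\Delta_i)
   -a_i\Delta_i\big)-\tfrac1{2\lambda n}\|X^T\Delta_{[S]}\|^2\\
&=\sum_{i\in S}\big(g_i(y_i)+q_i\Delta_i^2\big)
   -\tfrac1{2\lambda n}\|X^T\Delta_{[S]}\|^2 .
\end{align*}
Now take $S=S_t$ and apply \eqref{eq:ESO}:
\begin{equation}\label{eq:gain}
\E\big[\bD(\al{t+1})-\bD(\al t)\,\big|\,\al t\big]
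\ \ge\ \frac bn\cdot\frac1n\sum_{i=1}^n h_i,
\qquad h_i:=g_i(y_i)+\tfrac{q_i}2\Delta_i^2 .
\end{equation}
On the other hand, \eqref{eq:gap} with $w=w_\alpha$ reads
\begin{equation}\label{eq:gapsum}
\calG(\al t)=\frac1n\sum_{i=1}^n g_i(a_i),\qquad a_i=y_i-q_i\Delta_i .
\end{equation}
The rest of the analysis uses the data and the sampling only through these
two formulas.

\section{Convergence Guarantees}

The following are Theorems 2 and 3 of \cite{TRS}. In both, the iterates come
from Algorithm~\ref{alg}, the weights satisfy \eqref{eq:ESO}, and
$\epsilon>0$. Iteration indices are non-negative integers, and for $T>T_0$ we
write\footnote{The sum displayed in \cite{TRS} starts at $T_0+1$, so its
weights do not add up to one. The proofs there sum from $T_0$, as we do. The
window $T_0+1,\dots,T$ is covered too, by increasing both $T_0$ and $T$ by
one.}
\[
\bar\alpha:=\tfrac1{T-T_0}\textstyle\sum_{t=T_0}^{T-1}\al t .
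\]
The averaged predictor is $\bar w=w_{\bar\alpha}$, so that
$\calG(\bar\alpha)=\bP(\bar w)-\bD(\bar\alpha)$. The proofs are completed in
the appendix.

\begin{theorem}[Smooth Loss]\label{thm:smooth}
Let the losses be $(1/\gamma)$-smooth, and put
$K:=\frac nb+\frac{\|v\|_\infty}{b\lambda\gamma}$.
\begin{enumerate}
\item[(i)] If $T\ge K\log\frac K\epsilon$, then $\E\,\calG(\al T)\le\epsilon$.
\item[(ii)] If $T>T_0\ge K\log\frac K{(T-T_0)\epsilon}$, then
  $\E\,\calG(\bar\alpha)\le\epsilon$.
\item[(iii)] If $0<\rho<1$ and $T\ge K\log\frac K{\epsilon\rho}$, then
  $\Prob(\calG(\al T)\le\epsilon)\ge1-\rho$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lipschitz Loss]\label{thm:lip}
Let the losses be $L$-Lipschitz, and put $G:=\frac{4L^2}n\sum_iv_i$. Suppose
that $t_0\ge\max\{0,\lceil\frac nb\log\frac{2\lambda nr_0}G\rceil\}$ and
\[
T_0\ge t_0+\tfrac1b\big(\tfrac{4G}{\lambda\epsilon}-2n\big)_+,
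\qquad
T\ge T_0+\max\big\{\lceil\tfrac nb\rceil,\tfrac G{b\lambda\epsilon}\big\}.
\]
Then $\E\,\calG(\bar\alpha)\le\epsilon$, and
$\E[\bD^*-\bD(\al t)]\le\epsilon/2$ for every $t\ge T_0$.
\end{theorem}

For a sampling that admits equal weights $v_i=\beta$, the iteration counts
are, up to logarithms, of order $\frac nb+\frac\beta{b\lambda\gamma}$ and
$\frac nb+\frac{\beta L^2}{b\lambda\epsilon}$. See \cite[Section~6]{TRS} for
the resulting speedups under standard and distributed sampling.

\section{Comparison with Earlier Analyses}\label{sec:comparison}

The simplest earlier proofs we know of are versions of the argument of
\cite{SSZ}. A recent compact one, for serial sampling and smooth losses, is
due to Fareed and Lodhi \cite{FL}. The direct primal-dual analysis of Quartz
\cite{QRZ} concerns a different primal sequence and smooth losses only. We
keep the overall plan of \cite{SSZ}, which is to bound the gap by the dual
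gain and to sum the gains over the averaging window. Our one-step bound
(Lemma~\ref{lem:step}) is also the one that the trial step yields. What
changes is how this bound is proved and how it is used.

\textbf{Smooth losses.} The earlier argument shows, or quotes, that
$\phi_i^*$ is $\gamma$-strongly convex. It then introduces
$u_i=-\phi_i'(a_i)$, estimates the gain of the trial step $s(u_i-\alpha_i)$,
and chooses $s$ to remove an error term in $(u_i-\alpha_i)^2$. Given
\eqref{eq:gain}, the single line \eqref{eq:smoothline} replaces all of this,
and it uses only \eqref{eq:taylor} and $g_i\ge0$.

\textbf{Lipschitz losses.} The proofs in \cite{SSZ,TRS} bound the domain of
$\phi_i^*$ and then the error term. They continue with a burn-in phase, an
induction with a decreasing schedule for $s$, and an averaging phase. Here
the one-step bound is the line \eqref{eq:lipline}, and there is no burn-in
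argument, schedule or induction. The two terms of $T_0$ are the two pieces of
one integral.

\textbf{Types of guarantee.} Lemma~\ref{lem:time} serves both classes of
losses. The last iterate is an average over a window of length one, and the
high probability bound follows from it by Markov's inequality. The lemma on
non-increasing random sequences quoted in \cite{TRS} is not needed.

\textbf{Borrowed ideas.} The relation \eqref{eq:opt} is well known. It
underlies the primal form of SDCA in \cite{SAGA}, and it is recorded in
\cite{FL}, although the rate there is proved with a trial step. Closest to
\eqref{eq:gain} are Theorems III.2 and III.3 of Stella, Themelis and Patrinos
\cite{STP}, which give its deterministic full-batch counterpart in terms of
the augmented Lagrangian. In that setting, Kim and Fessler \cite{KF} bound the
gap by the length of the step when subgradients are bounded. The use of
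$g_i\ge0$ in \eqref{eq:smoothline} is a variant of the usual self-bounding
argument for non-negative smooth functions (see e.g.\ \cite{SST}). Progress
bounds optimized over $s\in[0,1]$ are standard \cite{Nesterov}, and appear for
coordinate-wise gaps in \cite{STC}. Part (a) of Lemma~\ref{lem:time} is the
deterministic case of the variable drift bound \cite{KUW,Johannsen,Lengler}.
None of these results is assumed in our proofs.

\appendix

\section{Technical Results}

Let $r_t:=\E[\bD^*-\bD(\al t)]\ge0$. For $r\ge0$, define $\psi(r):=r/K$ in the
smooth case. In the Lipschitz case, put $c:=\frac G{2\lambda n}$ and define
\[
\psi(r):=\frac bn\max_{0\le s\le1}(sr-cs^2)
=\frac bn\cdot\begin{cases}r^2/(4c),&r\le2c,\\ r-c,&r\ge2c.\end{cases}
\]
In both cases $\psi$ is convex and strictly increasing, and $\psi(0)=0$.

\begin{lemma}[Gain versus gap]\label{lem:step}
For every $t$ we have $r_t-r_{t+1}\ge\psi\big(\E\,\calG(\al t)\big)$.
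\end{lemma}

\begin{lemma}[Number of iterations]\label{lem:time}
For $\delta>0$ let $\tau(\delta):=\int_\delta^{r_0}\frac{dr}{\psi(r)}$, read as
$0$ when $\delta\ge r_0$.
\begin{enumerate}
\item[(a)] If $t\ge\tau(\delta)$, then $r_t\le\delta$.
\item[(b)] If $N:=T-T_0\ge1$ and $T_0\ge\tau(N\psi(\epsilon))$, then
$\E\,\calG(\bar\alpha)\le\epsilon$.
\end{enumerate}
\end{lemma}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:step}}

We use the notation of Section~\ref{sec:identity}. By \eqref{eq:gain} and
Jensen's inequality, it is enough to show that
$\frac bn\cdot\frac1n\sum_ih_i\ge\psi(\calG(\al t))$.

\textbf{Smooth loss.} The residual $g_i$ is non-negative and
$(1/\gamma)$-smooth. Apply \eqref{eq:taylor} on both sides of $y_i$, with
weights that cancel the linear terms:
\begin{equation}\label{eq:smoothline}
\gamma\,g_i(a_i)\ \le\ \gamma\,g_i(y_i-q_i\Delta_i)+q_i\,g_i(y_i+\gamma\Delta_i)
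\ \le\ (\gamma+q_i)\big(g_i(y_i)+\tfrac{q_i}2\Delta_i^2\big).
\end{equation}
Thus $\frac bnh_i\ge\frac{b\gamma}{n(\gamma+q_i)}\,g_i(a_i)\ge g_i(a_i)/K$.
Average over $i$ and use \eqref{eq:gapsum}.

\textbf{Lipschitz loss.} By \eqref{eq:opt}, applied at the last update of
coordinate $i$, the number $-\alpha_i$ is a subgradient of $\phi_i$; if there
was no such update, it is $0$. Hence $|\alpha_i|\le L$, and $g_i$ is
$2L$-Lipschitz. Since $g_i\ge0$, for $s\in[0,1]$ we have
\begin{equation}\label{eq:lipline}
s\,g_i(a_i)\ \le\ g_i(y_i)+2sLq_i|\Delta_i|
\ \le\ g_i(y_i)+\tfrac{q_i}2\Delta_i^2+2L^2q_is^2 .
\end{equation}
The average of $2L^2q_i$ over $i$ is $c$. So \eqref{eq:gapsum} gives
$\frac1n\sum_ih_i\ge s\,\calG(\al t)-cs^2$ for all $s\in[0,1]$, as required.
\qed

\subsection{Proof of Lemma \ref{lem:time}}

(a) The gap dominates the dual error, so Lemma~\ref{lem:step} gives
$r_k-r_{k+1}\ge\psi(r_k)\ge0$ for all $k$. If $r_t>\delta$, then, since $\psi$
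is increasing,
\[
t\ \le\ \sum_{k=0}^{t-1}\frac{r_k-r_{k+1}}{\psi(r_k)}
\ \le\ \int_{r_t}^{r_0}\frac{dr}{\psi(r)}\ <\ \tau(\delta).
\]
(b) Using in turn the convexity of $\calG$ and of the increasing function
$\psi$, Lemma~\ref{lem:step}, and part (a),
\[
\psi\big(\E\,\calG(\bar\alpha)\big)
\ \le\ \frac1N\sum_{t=T_0}^{T-1}\psi\big(\E\,\calG(\al t)\big)
\ \le\ \frac{r_{T_0}}N\ \le\ \psi(\epsilon).
\]
The claim follows because $\psi$ is strictly increasing. \qed

\subsection{Proof of Theorem \ref{thm:lip}}

Split the integral $\tau(\epsilon/2)$ at $2c$. The integrand is
$\frac nb\cdot\frac{4c}{r^2}$ below this point and $\frac nb\cdot\frac1{r-c}$
above it. Allowing for either piece to be empty, we obtain
\[
\tau(\epsilon/2)\ \le\ \tfrac nb\big(\tfrac{8c}\epsilon-2\big)_+
  +\tfrac nb\big(\log\tfrac{r_0}c\big)_+
\ \le\ \tfrac1b\big(\tfrac{4G}{\lambda\epsilon}-2n\big)_++t_0\ \le\ T_0 .
\]
Lemma~\ref{lem:time}(a) now gives $r_t\le\epsilon/2$ for $t\ge T_0$. By the
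hypothesis on $N=T-T_0$, the number $s=\frac n{bN}$ satisfies $s\le1$ and
$cs\le\epsilon/2$. Therefore $N\psi(\epsilon)\ge\epsilon-cs\ge\epsilon/2$. As
$\tau$ is non-increasing, Lemma~\ref{lem:time}(b) applies. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

Here $\psi(r)=r/K$ and $r_0\le1$, so
$\tau(N\psi(\epsilon))\le K\big(\log\frac K{N\epsilon}\big)_+$, and (ii) follows
from Lemma~\ref{lem:time}(b). Part (i) is the case of a window consisting of
the single iterate $\al T$. For (iii), part (i) gives
$\E\,\calG(\al T)\le\epsilon\rho$, and Markov's inequality gives
$\Prob(\calG(\al T)>\epsilon)\le\rho$. \qed

\end{document}
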